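# Bayes-Optimal Estimation of Sparse Graph Structure with Concave Degree Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sparse hidden graph drawn from a prior with concave degree potentials, which may prescribe the degrees exactly, and observed through independent noise on every pair of nodes. We assume that the allowed degrees have bounded second moment, and that the log-likelihood weight of a true edge converges in law with a uniformly integrable lower tail. We prove that a bounded number of sum-product updates approximates the posterior edge probabilities to any desired average accuracy. Belief propagation is therefore asymptotically Bayes-optimal, and an explicit recursion gives the minimum error. This covers planted matchings, planted $k$-factors and general prescribed degrees. For the standard sparse and exponential noise models, we also find the sharp threshold for recovering almost all edges, and show that maximum weight $b$-matching attains it.

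## 1 Introduction

A degree prior is useful to the extent that it separates true edges from false ones. Huang and Jebara [9] considered distributions over graphs $x$ of the form

$$\Pr(x)\propto\exp\Big(\sum_e W_ex_e+\sum_i\psi_i(\deg_i x)\Big),\tag{1}$$

and reduced *maximum a posteriori* (MAP) estimation with concave $\psi_i$ to $b$-matching. Their evidence that the priors improve accuracy is experimental. So is that of Morris and Frey [13], who denoised graphs by loopy belief propagation. This leaves two questions. How accurately can a graph be estimated with degree priors, and can an efficient algorithm reach that accuracy?

This article answers both for sparse graphs, in a model whose posterior is exactly Eq. 1. Under assumptions (A1)–(A3) below, the concavity that makes the mode tractable also makes belief propagation statistically optimal.

Previous work concentrates on regular hidden graphs. Chertkov et al. [3] introduced planted matching, and Semerjian, Sicuro and Zdeborová [16] predicted its optimal error and recovery threshold by the cavity method. Moharrami, Moore and Xu [11] computed the MAP error for exponential weights, and Ding, Wu, Xu and Yang [4] proved the threshold. Sicuro and Zdeborová [17] extended the predictions to weighted $k$-factors. Gaudio, Sandon, Xu and Yang [6] proved the unweighted $k$-factor threshold. Recent articles treat noisy maximum likelihood [2], local posteriors in a different matching model [5], and thresholds for families of sparse graphs [8]. To our knowledge, the optimal error beyond the threshold had not been established even for matchings in these random graph models.

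The closest tool is the work of Salez [15], who justified the cavity method on locally tree-like graphs for concave potentials that allow degree zero. Prescribed degrees require a different argument. On a tree, the boundary edges then determine all interior edges, so there is no decay of correlations under arbitrary boundary conditions. We show instead that softening the prior barely changes the likelihood of the data. It follows that the true marginals nearly maximize a concave Bethe functional, and we finish by analyzing equality in Jensen's inequality.

### 1.1 Outline

Section 2 defines the model and the algorithm and proves optimality. Section 3 derives the recovery threshold and gives a non-concave example where belief propagation fails. Section 4 discusses limitations. Two technical proofs appear in Appendix A.

## 2 Posterior Edge Estimation

### 2.1 Generative model

Each node $i\le n$ has a known degree distribution $\pi_i$, with largest possible value $D_i<\infty$.

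**(A1)** The $\pi_i$ come from a fixed finite or countable list of types $(\pi_a)$. The fraction of nodes of type $a$ tends to $q_a>0$, where $\sum_aq_a=1$. We have $\sum_iD_i^2=O(n)$, and the limiting mean degree $d=\sum_{a,k}q_ak\pi_a(k)$ is positive. If all priors are point masses, the prescribed degrees have an even sum.

**(A2)** Each potential $\psi_i(k)=\log(k!\,\pi_i(k))$ is finite on an interval and concave there.

Write $\Psi(x)=\sum_i\psi_i(\deg_ix)$. The hidden simple graph has law

$$\mu(x)=N^{-1}(dn)^{-|x|}e^{\Psi(x)}.\tag{2}$$

The factor $k!$ makes $\pi_a$ the actual limiting degree distribution of type $a$ (Lemma 1). Point masses give a uniform graph with prescribed degrees.

Each pair $e$ independently emits an observation $Y_e$, with law $P_n$ if $x_e=1$ and $Q_n$ otherwise. Set

$$W_e=\log\frac{dP_n}{dQ_n}(Y_e)-\log(dn).$$

The posterior is Eq. 1, where a weight $+\infty$ forces an edge and $-\infty$ forbids it.

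**(A3)** Under $P_n$, the weight $W$ converges in law to a variable $\omega\in(-\infty,+\infty]$, and its negative part $W^-$ is uniformly integrable.

Two standard models satisfy (A3).

* *Sparse noise.* All true edges are displayed, with labels of law $P$. Every other pair is displayed with probability $\lambda/n$, with a label of law $Q$. The fixed laws $P,Q$ are arbitrary, because $\mathbb E_Pe^{-W}\le\lambda d$.
* *Exponential noise.* Every pair has an exponential cost, of rate $\theta$ on true edges and rate $1/n$ elsewhere.

Let $p_e=\Pr(x_e=1\mid Y)$. These marginals minimize expected squared error, and rounding them minimizes the expected number of misclassified pairs.

### 2.2 Belief propagation

Choose a cutoff $A\ge1$, always such that $\pm A$ are not atoms of $\omega$. Let $G_A$ be the graph of pairs with $W_e>-A$. With $\eta=\Pr(\omega\le-A)$, we account for discarded true edges by setting

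$$c_i(k)=\sum_{j\ge0}e^{\psi_i(k+j)}\eta^j/j!.$$

The messages on $G_A$ are

$$m^0_{i\to j}=d,\qquad m^{t+1}_{i\to j}=\frac{\sum_kc_i(k+1)\sigma_k}{\sum_kc_i(k)\sigma_k},\tag{3}$$

where $\sigma_k$ is the $k$th elementary symmetric polynomial of the inputs $e^{W_{il}}m^t_{l\to i}$, $l\ne j$. An infinite input is removed and shifts the argument of $c_i$ by one. The estimate $y^{A,t}_{ij}$ is the probability with odds $e^{W_{ij}}m^t_{i\to j}m^t_{j\to i}$, and it is zero outside $G_A$.

By induction, true edges carry positive messages and false edges carry finite ones. No indeterminate expression therefore occurs.

To describe the error, define a random *branch of class* $b\in\{0,1\}$ recursively.

* Its top node has type $a$ and $k$ true child edges with probability $q_a\pi_a(k)$ if $b=0$, and $q_a(k+1)\pi_a(k+1)/d$ if $b=1$.
* Each true child edge has an independent weight distributed as $\omega$, and a class 1 branch below it.
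* The weights of false child edges form a Poisson process on $\mathbb R$ of intensity $d^{-1}e^{-w}\Pr(\omega\in dw)$. Each has a class 0 branch below it.

**Theorem 1.** *Under (A1)–(A3),*

$$\lim_{A,t\to\infty}\ \limsup_{n\to\infty}\ \frac1n\,\mathbb E\sum_e|y_e^{A,t}-p_e|=0.$$

*The minimum mean squared error per true edge satisfies*

$$\frac2{dn}\,\mathbb E\sum_e(p_e-x_e)^2\ \longrightarrow\ \mathcal E=\lim_{A,t\to\infty}\mathbb E\,\frac1{1+e^\omega mm'}.$$

*Here $m,m'$ are the top messages of two class 1 branches after $t$ updates with cutoff $A$, and $\omega,m,m'$ are independent.*

The proof occupies Sections 2.3–2.6.

### 2.3 Softening the prior

For $K\ge1$, let $\psi_i^K(k)=\max_l\{\psi_i(l)-K|k-l|\}$. This potential is finite, concave, $K$-Lipschitz and at least $\psi_i$. Define $\Psi^K$ and $N^K$ by substituting it in Eq. 2.

**Lemma 1.** *(a) The fraction of nodes with type $a$ and hidden degree $k$ tends to $q_a\pi_a(k)$ in probability.*

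*(b) The quantity $\delta_K=\limsup_nn^{-1}\log(N^K/N)$ tends to zero as $K\to\infty$.*

The proof is in Appendix A.

### 2.4 The limiting tree

Take a class 0 branch with root $o$, and let $x$ indicate its true edges. Let $T$ be the observed tree, which includes types and weights but not $x$. Throughout, we attach independent uniform tags to edges, so that the observation distinguishes them.

Given its degrees, the hidden graph is uniform. Moreover, $nQ_n(W\in dw)=d^{-1}e^{-w}P_n(W\in dw)$ on $\mathbb R$. By Lemma 1(a) and the local limit of uniform graphs with given degrees [7], the neighborhood of a uniform node in $G_A$ converges in law to the corresponding neighborhood of $o$, jointly with $x$. The degrees in $G_A$ are uniformly integrable. Local limits are involution invariant [1], so a property that holds almost surely at the root holds almost surely at every node.

On a branch, $m/d$ is the likelihood ratio of class 1 to class 0, given what the recursion has seen. To verify this inductively, note that the input $z=e^wm$ is the density of a true child relative to the intensity of false children. Suppose a node has $l$ true children. Relative to the Poisson process of false children, the density for its visible true children to form a given set $S$ is

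$$l!\,\frac{\eta^{l-|S|}}{(l-|S|)!}\prod_{e\in S}z_e.$$

Averaging over $l$ and summing over $S$ gives the denominator of Eq. 3 for class 0. For class 1 it gives the numerator divided by $d$.

This calculation also holds at infinite depth with no cutoff, since the inputs of false children have expected sum at most one. In particular, given $T$, the set of true edges at $o$ has law

$$\Pr(S\mid T)\propto e^{\psi_o(|S|)}\prod_{e\in S}z_e,\tag{4}$$

with infinite inputs forced.

Put $y^*_e=\Pr(x_e=1\mid T)$. Under the measure $\mathbb E\sum_{e\ni o}$, true edges have mass $d$ and join independent class 1 branches. False edges join independent class 0 branches. The conditional odds of an edge are thus $e^wmm'$, so $y_e^{A,t}$ is a conditional expectation of $x_e$ when $W_e>-A$. Martingale convergence gives

$$\mathbb E\sum_{e\ni o}|y_e^{A,t}-y_e^*|\to0\qquad(A,t\to\infty).\tag{5}$$

Call an edge *uncertain* if $0<y_e^*<1$.

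**Lemma 2.** *Almost surely, there is no infinite path of uncertain edges from $o$ on which every node meets exactly two uncertain edges.*

*Proof.* Call a child edge *open* if its infinite-depth input satisfies $0<z<\infty$. Uncertain edges are open. The sets of open edges allowed by Eq. 4 are closed under permutations. Hence, if a node meets an uncertain edge, all its open edges are uncertain.

Call a branch *thin* if its top node has exactly one open child, that child has exactly one open child, and so on forever. It suffices to show that

$$\alpha_b=\Pr(\text{thin}\mid\text{class }b,\ 0<m<\infty)$$

vanishes. We may assume that open edges occur with positive probability. Both conditioning events then have positive probability.

By Eq. 3, whether $0<m<\infty$ depends only on the type and on the numbers of forced and open children. Adding open children preserves this event. The number of open false children is an independent Poisson variable with mean in $(0,\infty]$. Therefore the conditional probability $\gamma_b$ of exactly one open child is less than one.

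Given the classes and statuses of the children, the branch below an open child has its class law conditioned on $0<m<\infty$. So $\alpha_b\le\gamma_b\max(\alpha_0,\alpha_1)$, which forces $\alpha_0=\alpha_1=0$. □

### 2.5 Concavity of the Bethe functional

The signs in the next lemma are the monotonicity properties used by Salez [15].

**Lemma 3.** *Let $\nu(S)=c(|S|)\prod_{e\in S}z_e$ be a probability law on the finite subsets of a countable set. Suppose $c$ is log-concave with interval support, the $z_e>0$ are summable, the mean size is finite, and all marginals lie in $(0,1)$. Put $C_{ef}=\operatorname{Cov}(x_e,x_f)$ and $s_e=\operatorname{Cov}(x_e,|S|)$.*

*Then $C_{ef}\le0$ for $e\ne f$, and $s_e\ge0$. If $|S|$ is not constant, every $s_e$ is positive. If $|S|$ is constant, every $C_{ef}$ with $e\ne f$ is negative.*

*Proof.* The sign of $C_{ef}$ is that of $b_0b_2-b_1^2$, where $b_j=\sum_kc(k+j)\sigma_k$ and $\sigma_k$ omits $e,f$. Newton's inequalities give $\sigma_k^2\ge(1+1/k)\sigma_{k-1}\sigma_{k+1}$. Convolution preserves log-concavity, so $C_{ef}\le0$. If $|S|=l$ is constant, then $b_j\propto\sigma_{l-j}$ and $b_1>0$, and the inequality is strict.

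Given $|S|=k$, the odds of $e$ are $z_e\sigma_{k-1}/\sigma_k$, now omitting only $e$. They increase strictly with $k$, which proves the claims about $s_e$. □

Let $H$ denote entropy and $h$ binary entropy. For a node with finitely many edges and a finite concave potential $\psi$, define

$$\Phi(y)=\max_{\nu\text{ with marginals }y}\{H(\nu)+\mathbb E_\nu\psi(|S|)\}-\frac12\sum_eh(y_e).$$

This function is continuous on the unit cube. In the interior, the maximizer has the form in Lemma 3, and Legendre duality shows that the first term has Hessian $-C^{-1}$.

For a direction $v$, put $u_e=v_e/C_{ee}$. We have $v^\top C^{-1}v\ge u^\top v-\frac14u^\top Cu$ and $C_{ee}=s_e+\sum_{f\ne e}|C_{ef}|$. Therefore

$$-v^\top\nabla^2\Phi\,v\ \ge\ \frac12\sum_eC_{ee}u_e^2-\frac14u^\top Cu\ =\ \frac14\sum_es_eu_e^2+\frac14\sum_{e<f}|C_{ef}|(u_e+u_f)^2.\tag{6}$$

Thus $\Phi$ is concave. For matchings, this concavity is due to Vontobel [18]. We need to know which directions can become flat as the potential hardens and the number of edges grows.

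**Lemma 4.** *Let $y\ne p$ be summable vectors in $[0,1]^J$, with $J$ countable and $p_e=y_e$ whenever $y_e\in\{0,1\}$. Let finite sets $J_r$ increase to $J$, and let $\Phi_r$ be the functional of any finite concave potential on $J_r$. Suppose that*

$$\Phi_r\big(\tfrac{y+p}2\big)-\tfrac12\Phi_r(y)-\tfrac12\Phi_r(p)\to0.\tag{7}$$

*Then $y$ has exactly two coordinates in $(0,1)$, and $p$ differs from $y$ in both.*

*Proof.* Remove the coordinates where $y$ is integral. This only shifts the potentials. With $\phi_r(\tau)=\Phi_r(y+\tau(p-y))$, the gap in Eq. 7 equals

$$-\frac12\int_0^1\min(\tau,1-\tau)\,\phi_r''(\tau)\,d\tau.$$

By Fatou's lemma, $\phi_r''(\tau)\to0$ for some $\tau\in(0,1)$ along a subsequence. Let $\bar y=y+\tau(p-y)$, and let $\nu_r(S)=c_r(|S|)\prod_{e\in S}z_{r,e}$ be the maximizer at $\bar y$.

Since $\bar y$ is summable, the $\nu_r$ are tight on the finite subsets of $J$. A further subsequence converges to a law $\nu$ with marginals $\bar y$. Negative correlation gives

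$$\frac{z_{r,e}}{z_{r,f}}=\frac{\nu_r(x_e=1,x_f=0)}{\nu_r(x_e=0,x_f=1)}\le\frac{\bar y_e}{(1-\bar y_e)\bar y_f},$$

and the same bound with $e,f$ exchanged. Normalize $z_{r,f}=1$ for one fixed $f$, absorbing a geometric factor into $c_r$. Then $z_r$ converges to a positive summable vector, and $c_r$ converges to a log-concave sequence with interval support. So Lemma 3 applies to $\nu$.

Covariances converge, and so do the sums $s_e=\sum_fC_{ef}$, because $|C_{ef}|\le\bar y_f$. Put $u_e=(p_e-y_e)/(\bar y_e(1-\bar y_e))$. Eq. 6 shows that under $\nu$,

$$s_eu_e^2=0\quad\text{for all }e,\qquad C_{ef}(u_e+u_f)^2=0\quad\text{for all }e\ne f.$$

Some $u_e$ is nonzero, so $|S|$ is constant. There are then at least two coordinates, and $u_e=-u_f$ for every pair. This is impossible with three or more coordinates. □

On $G_A$, let $\mathcal B(y)=\sum_i\Phi_i^K(y)$, where $\Phi_i^K$ uses the potential $\psi_i^K$ and the edges at $i$.

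**Lemma 5.** *Fix $A$ and $K$. There are random variables $\epsilon_n$ with $\mathbb E\epsilon_n=o(n)$ such that, simultaneously for all real edge weights $w$,*

$$\Big|\log\sum_{x\subseteq G_A}e^{w\cdot x+\Psi^K(x)}-\max_y\{w\cdot y+\mathcal B(y)\}\Big|\le\epsilon_n.\tag{8}$$

This is a version of the soft cavity formula [15] that is uniform in the weights. It is proved in Appendix A.

Let $\nu$ be any law on subgraphs of $G_A$, with marginals $p$. The logarithm in Eq. 8 is at least $H(\nu)+\mathbb E_\nu\Psi^K+w\cdot p$. Since $\mathcal B$ is concave and continuous, optimizing over $w$ gives

$$H(\nu)+\mathbb E_\nu\Psi^K\le\mathcal B(p)+\epsilon_n.\tag{9}$$

### 2.6 Proof of Theorem 1

Mark every pair with $p_e$. By tightness and a diagonal argument over cutoffs, every subsequence has a further subsequence with a local limit $(T,x,p)$. We show that $p=y^*$ in each such limit.

For finite $n$, the variable $p_e-x_e$ is orthogonal to all bounded functions of the observation. Passing to the limit with continuous local functions gives

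$$\mathbb E[p_e\mid T]=y_e^*\qquad(e\ni o).\tag{10}$$

*Step 1: softening barely changes the likelihood.* With $0\cdot\infty=0$, define

$$U(y)=-\sum_e\big(W_e^+(1-y_e)+W_e^-y_e\big),$$

and let $U_A$ be the part of this sum on $G_A$. Put $Z=\sum_xe^{U(x)+\Psi(x)}$, summed over all graphs, and define $Z^K$ with $\Psi^K$. The logarithms below are integrable, by (A3) and the bound $\mathbb E_{Q_n}W^+\le\mathbb E_{Q_n}e^W\le1/(dn)$.

The quotient $(Z^K/N^K)/(Z/N)$ is the likelihood ratio of $Y$ under the softened and the true priors. Its expectation is at most one, so

$$\mathbb E\log Z^K\le\mathbb E\log Z+\delta_Kn+o(n).\tag{11}$$

*Step 2: an upper bound at the true marginals.* For the posterior $\nu$, we have $\log Z=H(\nu)+U(p)+\mathbb E_\nu\Psi$. Use $U\le U_A$ and $\Psi\le\Psi^K$, restrict $\nu$ to $G_A$, and apply Eq. 9. This gives

$$\log Z\le U_A(p)+\mathcal B(p)+\epsilon_n+\sum_{e\notin G_A}\big(h(p_e)+2Kp_e\big).\tag{12}$$

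For $W_e\le-1$, cross-entropy against the probability $e^{W_e}$ gives $h(p_e)\le p_eW_e^-+2(1-p_e)e^{W_e}$. In expectation we may replace $p_e$ by $x_e$. The last sum in Eq. 12 therefore has mean at most $C_K\tau_An$, where $C_K$ does not depend on $A$ and

$$\tau_A=\sup_n\mathbb E_{P_n}[W^-;W\le-A]\to0\qquad(A\to\infty).$$

*Step 3: a lower bound at the local estimates.* For $A'>A$, let $y$ be $y^{A',t}$ restricted to $G_A$, but set $y_e=1$ if $W_e>A'$. Eq. 8, with a limit for infinite weights, gives

$$\log Z^K\ge U_A(y)+\mathcal B(y)-\epsilon_n.\tag{13}$$

Only edges with $-A<W_e\le A'$ contribute to $U_A(y)$. On the tree, $y_e$ on these edges is a conditional expectation of $x_e$ given data that include $W_e$. So they contribute the same limiting mean to $U_A(y)$ and $U_A(x)$. The remaining terms of $U_A(x)$ are nonpositive, and $\mathbb EU_A(p)=\mathbb EU_A(x)$. Hence

$$\mathbb EU_A(p)\le\mathbb EU_A(y)+o(n).$$

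Let $\Phi^{K,A}$ be the functional at $o$, on its edges of weight above $-A$. We have $|\Phi_i^K-\psi_i^K(0)|\le(K+1)\deg_iG_A$, so we can pass to the local limit in Eqs. 11–13. Then let $A',t\to\infty$ and use Eq. 5. The result is

$$\mathbb E\big[\Phi^{K,A}(y^*)-\Phi^{K,A}(p)\big]\le\delta_K+C_K\tau_A.\tag{14}$$

*Step 4: equality in Jensen's inequality.* By Eq. 10 and concavity,

$$\mathbb E\big[\Phi^{K,A}\big(\tfrac{y^*+p}2\big)\mid T\big]\le\Phi^{K,A}(y^*).$$

So the nonnegative gap in Eq. 7, taken between $y^*$ and $p$, has expectation at most half the right side of Eq. 14. Choose $K_r,A_r\to\infty$ so that these bounds are summable. The gaps then tend to zero almost surely. Eq. 10 shows that both vectors are summable at $o$, and that they agree wherever $y^*$ is integral.

Lemma 4 now gives the following statement at the root, and hence at every node. If $p$ and $y^*$ differ on an edge at the node, then the node meets exactly two uncertain edges, and $p$ and $y^*$ differ on both. A discrepancy at $o$ would therefore extend to the infinite path excluded by Lemma 2. Thus $p=y^*$.

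It follows, along the whole sequence, that

$$\frac2n\,\mathbb E\sum_e|y_e^{A,t}-p_e|\to\mathbb E\sum_{e\ni o}|y_e^{A,t}-y_e^*|.$$

Here the edges below the cutoff contribute $d\eta$ to each side in the limit. Eq. 5 proves the first assertion.

For the second, $\mathbb E(p_e-x_e)^2=\mathbb E[x_e(1-p_e)]$. The normalized error thus tends to $d^{-1}\mathbb E\sum_{e\ni o}x_e(1-y_e^*)$, which equals $\mathcal E$ by Eq. 5 and the formula for the edge odds. □

### 2.7 Computational cost and generalized models

After one pass over the data to form $G_A$, a round of Eq. 3 costs $O((D_i+1)\deg_iG_A)$ operations at node $i$, by forward and backward recursions. The expected total per round is $O(n)$ for fixed $A$. For a given accuracy, neither $A$ nor $t$ depends on $n$.

The proof also covers bipartite graphs whose two sides each have $n$ nodes and carry the same priors. The limiting tree is unchanged. In Lemma 1, the number of pairings becomes $(sn)!$, and the Chernoff bound is applied to both sides. An even degree sum is replaced by equal sums on the two sides, which has probability $\Omega(1/n)$ by Cauchy–Schwarz.

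## 3 Recovery Thresholds

We next determine when the optimal error vanishes. Define

$$\beta=\mathbb Ee^{-\omega/2},\qquad\beta_n=\mathbb E_{P_n}e^{-W/2}=\sqrt{dn}\int\sqrt{dP_n\,dQ_n}.$$

### 3.1 The threshold

**Theorem 2.** *Assume (A1)–(A3) and $\Pr(\omega<\infty)>0$.*

*(a) If some prior is not a point mass, or if $\beta>1$, then $\mathcal E>0$. Every estimator then misclassifies $\Omega(n)$ pairs in expectation.*

*(b) If all priors are point masses and $\limsup_n\beta_n\le1$, the MAP estimate misclassifies $o(n)$ pairs in expectation.*

The two cases are exhaustive when $\beta_n\to\beta$. Part (a) adapts the stability argument for message-passing decoders [14]. Part (b) follows the first moment argument for matchings [11, 4].

*Proof.* (a) By Theorem 1, it suffices to work on the tree. We have $\mathcal E>0$ if the observed branches of classes 0 and 1 have laws that are not mutually singular, because a class 1 message is then finite with positive probability.

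If a type allows degrees $k$ and $k+1$, both classes can produce that type with $k$ true children. The laws then overlap.

Now suppose that degrees are prescribed and $\beta>1$. Revealing $x_e$ whenever $|W_e|\ge M$ can only reduce the error on the tree. It amounts to replacing $\omega$ by $+\infty$ when $|\omega|\ge M$, and $\beta>1$ persists for large $M$. We make this replacement. The tree is now locally finite and needs no cutoff.

For $\varepsilon\in(0,1)$, consider the following observation of a branch. Show its first $2L$ levels, and reveal $x_e$ on each of the $R$ edges at level $2L$ independently with probability $1-\varepsilon$.

In class 0, call a path from the top to level $2L$ *alternating* if its edges are true, false, …, true, false, with finite weights $w_1,\dots,w_{2L}$. Suppose its last edge is the only unrevealed one. All messages off the path are then $0$ or $\infty$, and Eq. 3 reduces to $m=1/z$ along the path. The likelihood ratio at the top is $e^S$, where $S=-w_1+w_2-\dots+w_{2L}$.

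The common mass of two laws is the expectation, under the first, of the likelihood ratio capped at one. For this observation it is therefore at least

$$\varepsilon\,\mathbb E\Big[(1-\varepsilon)^R\sum_{\text{alternating paths}}\min(1,e^S)\Big].\tag{15}$$

As $\varepsilon\to0$, the definition of a branch shows that the expectation tends to

$$\mathbb E\Big[\min(1,e^S)\prod_{j\text{ even}}e^{-w_j}\Big]=\beta^{2L}\,\widetilde{\mathbb E}e^{-|S|/2}\ge\beta^{2L}e^{-M\sqrt{2L}/2}.$$

On the left, the $w_j$ are independent copies of $\omega$, and only finite values contribute. Under $\widetilde{\mathbb E}$, their law is reweighted by $e^{-w/2}/\beta$. The last step is Jensen's inequality, since $S$ then has mean zero and variance at most $2LM^2$.

Choose $L$ so that this bound exceeds one. Then choose $\varepsilon$ so that Eq. 15 is at least $\varepsilon$.

Suppose the two depth-$t$ branch laws have common mass at least $\varepsilon$. Each is a mixture with a shared component of weight $\varepsilon$. We can then generate a depth-$(t+2L)$ branch from the observation above: attach the shared component below unrevealed edges, and the remaining component of the correct class below revealed edges. Processing cannot decrease common mass, so the mass at depth $t+2L$ is also at least $\varepsilon$. It equals one at depth zero. It is therefore at least $\varepsilon$ at every depth, and in the limit.

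(b) Let $M_n=|x|\sim dn/2$. A graph with the same degrees that replaces $l$ edges is obtained by removing them and pairing their ends again. The number of such graphs is at most

$$\binom{M_n}l(2l-1)!!\le(2M_n)^le^{-l(l-1)/(2M_n)}.$$

By Markov's inequality, each has at least the posterior probability of $x$ with probability at most

$$\big(\mathbb E_{Q_n}e^{W/2}\,\mathbb E_{P_n}e^{-W/2}\big)^l=\big(\beta_n^2/(dn)\big)^l.$$

For every fixed $\varepsilon>0$, the sum of these products over $l\ge\varepsilon n$ tends to zero. The number of errors is always at most $2M_n$, so its expectation is $o(n)$. □

### 3.2 Examples

Both noise models of Section 2.1 satisfy $\beta_n\to\beta$. For prescribed degrees satisfying (A1), almost all edges can be recovered exactly under the following conditions.

| Noise | Condition |
|---|---|
| Sparse, unlabeled | $\lambda d\le1$ |
| Sparse, labels $P,Q$ | $\lambda d\,\big(\int\sqrt{dP\,dQ}\big)^2\le1$ |
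| Exponential | $\theta\ge4d$ |

The threshold depends on the degrees only through their mean. For $k$-regular graphs, the first row is the threshold of [6], and the other two prove the predictions of [17].

### 3.3 A non-concave potential

Belief propagation can fail badly without concavity, as it does in the search for a small community [12]. The following example fixes the degree histogram instead of using Eq. 2.

**Proposition 1.** *Hide a uniform cubic graph on a uniform set $V_0$ of $2\lfloor\delta n/2\rfloor$ nodes, with $\delta\le1/4$, under unlabeled sparse noise with $\lambda=20$. Run Eq. 3 without a cutoff, with $\pi(0)=1-\delta$ and $\pi(3)=\delta$. For every fixed $t$, its limiting normalized squared error is at least $1-\delta$. The limit superior of the optimal error tends to zero as $\delta\to0$.*

*Proof.* The likelihood calculation in Section 2.4 does not use concavity. Let $\chi_t$ be the mean of $m^t/d$ in class 1, so $\chi_0=1$. The inputs of false children form a Poisson process whose intensity has first moment $1$ and second moment $\chi_t/\lambda$. Taking expectations over that process,

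$$\chi_{t+1}=\mathbb E\frac{(2\sigma_2)^2}{1-\delta+6\delta\sigma_3}\le\frac{1+4\chi_t/\lambda+2\chi_t^2/\lambda^2}{1-\delta}.$$

Thus $\chi_t\le2$ for all $t$. Since $d=3\delta$, the error is at least $1-d\chi_t^2/\lambda\ge1-\delta$.

Fix $\varepsilon>0$ and a size $u\le\delta n$, and put $j=5u/4+\varepsilon\delta n$. The probability that $V_0$ together with some $u$ outside nodes spans at least $j$ false edges is at most

$$\binom nu\Big(\frac{2e\lambda\delta^2n}j\Big)^j\le(C_\varepsilon\delta^\varepsilon)^{\delta n}.$$

For small $\delta$, with high probability this happens for no $u$. A cubic subgraph on $|V_0|$ nodes, $u$ of them outside $V_0$, uses at least $3u/2$ false edges. Hence $u\le4\varepsilon\delta n$, and the subgraph has at most $6\varepsilon\delta n$ false edges. Returning any such subgraph gives normalized error at most $8\varepsilon+o(1)$. □

## 4 Discussion

Under (A1)–(A3), the posterior marginals of Eq. 1 are asymptotically local, and no estimator improves on belief propagation in limiting squared or Hamming error. In both standard noise models, the $b$-matching estimator of [9] recovers almost all edges whenever any method can. Beyond that threshold, Theorem 1 gives the unavoidable error.

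The compactness argument gives no rate of convergence in $t$. Assumption (A3) excludes noise that makes a positive fraction of true edges invisible. Assumption (A2) allows known power-law degrees of finite variance, but not an unknown degree with a power-law distribution. It remains open to characterize the non-concave priors for which belief propagation is optimal.

## Appendix A

*Proof of Lemma 1.* Put $I_b(s)=s\log(s/b)-s+b\ge0$.

Suppose $\psi(k)=\log(k!\pi(k))$ is finite and concave, and let $F$ be the generating function of $\pi$. Then $F'(z)/F(z)$ is the mean of the nonincreasing function $e^{\psi(k+1)-\psi(k)}$ under the law proportional to $\pi(k)z^k$. So $\log F$ is concave, and $F(z)\le e^{F'(1)(z-1)}$. Softening and taking limits extends this bound to all priors in (A2). By Chernoff's bound, independent degrees with average mean $b$ have sum $sn$ with probability at most $e^{-nI_b(s)}$.

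The number of graphs with degrees $k_i$ of even sum $sn$ is $(sn-1)!!/\prod_ik_i!$, times the probability that a uniform pairing is simple. That probability is bounded away from zero when $\sum k_i\to\infty$ and $\sum k_i^2=O(\sum k_i)$ [10]. Stirling's formula gives

$$(sn-1)!!\,(dn)^{-sn/2}=\Theta(1)\,e^{n(I_d(s)-d)/2}.$$

With probability bounded below, independent draws from the $\pi_i$ have an even sum and a mean close to $d$. Hence $N\ge c\,e^{-dn/2}$.

In the other direction, the total unnormalized weight of graphs with mean degree $s$ is at most

$$Ce^{n(I_d(s)-d)/2-nI_b(s)}=C\exp\Big\{\frac n2\Big(-d+\frac{(b-d)^2}d-I_{b^2/d}(s)\Big)\Big\}.\tag{16}$$

There are at most $n^2$ values of $s$, and $b\to d$. So the mean degree under $\mu$ tends to $d$ in probability. On $|s-d|\le\varepsilon$, the degree law under $\mu$ has density at most $Ce^{O(\varepsilon^2)n}$ relative to $\prod_i\pi_i$. Hoeffding's inequality, with $\varepsilon$ sufficiently small, proves (a).

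For (b), write $e^{\psi_i^K(k)}/k!=g_i^K\pi_i^K(k)$, where $\pi_i^K$ is a probability law of mean $b_i^K$. Let $b^K$ be the average of these means. Applying Eq. 16 to the $\pi_i^K$ gives

$$\frac1n\log\frac{N^K}N\le\frac1n\sum_i\log g_i^K+\frac{(b^K-d)^2}{2d}+o(1).$$

For each type, $g_i^K\to1$ and $b_i^K$ tends to the mean of $\pi_i$ as $K\to\infty$. Also $1\le g_i^K\le eD_i!$. Moreover $b_i^K\le D_i+1$, since $(k+1)\pi_i^K(k+1)\le\pi_i^K(k)$ for $k\ge D_i$. The bound $\sum D_i^2=O(n)$ therefore makes $\log g_i^K$ and $b_i^K$ uniformly integrable over the nodes. This proves (b). □

*Proof of Lemma 5.* Deleting an edge $e$ changes each of the two terms in Eq. 8 by $w_e^++O(K)$. For the second term, this holds because adding or removing a coordinate changes $\Phi_i^K$ by at most $K+\log2$. Delete all edges at nodes whose degree exceeds $\Delta$ or whose type is not among the first $\Delta$. Their expected number, divided by $n$, has limit superior tending to zero as $\Delta\to\infty$.

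On the remaining graph, consider Eq. 3 with $c_i=e^{\psi_i^K}$ and weights $w$. All updated log-messages lie in $[-K,K]$. The derivative of the log-message on $e$ with respect to the log-input on $f$ is $C_{ef}/C_{ee}$. By Lemma 3, the absolute values of these derivatives sum to $1-s_e/C_{ee}<1$.

This sum extends continuously to inputs $0$ and $\infty$, where it is the same expression for a node with fewer edges. There are finitely many node degrees and types, so compactness bounds it by some $\rho<1$ depending only on $K$ and $\Delta$. The update is thus a contraction and has a fixed point.

Let $y$ be the vector of edge beliefs at this fixed point. For $e=ij$,

$$\partial_e\Phi_i^K(y)=-w_e-\log m_{j\to i}+\frac12\log\frac{y_e}{1-y_e}.$$

Hence $y$ is stationary for the concave function $w\cdot y+\mathcal B(y)$, and maximizes it. It is therefore a subgradient, in $w$, of the second term in Eq. 8. The gradient of the first term is the vector of exact marginals.

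Both the belief and the exact marginal of $e$ have log-odds within $2K$ of $w_e$. If the radius-$r$ neighborhood of $e$ is a tree, these log-odds differ by at most $4K\rho^{r-1}$. To see this, condition on all edges outside the neighborhood, apply the contraction inside it, and average.

Now interpolate with weights $\min(w_e,s)$, as $s$ increases from $-\infty$. The two terms in Eq. 8 have the same initial limit, $\sum_i\psi_i^K(0)$. While edge $e$ is changing, its weight is $s$. Its contribution to the difference of derivatives is then at most $C_Ke^{-|s|}$, and at most $C_K\rho^{r-1}e^{-|s|}$ if its neighborhood is a tree. Integrating gives

$$\epsilon_n\le C_K'\big(\#\{\text{deleted edges}\}+\#\{\text{edges with a cycle within radius }r\}+\rho^{r-1}|G_A|\big),$$

uniformly in $w$. The middle term has expectation $o(n)$ by local convergence. Let $n$, then $r$, then $\Delta$ tend to infinity. □
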